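# Covering points in $\mathbb R^d$ by $k$-tours: a short proof of the approximation scheme for fixed $k$ and $d$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given $n$ points in $\mathbb R^d$, we want to visit them all by tours of minimum total length, where each tour starts and ends at the origin and visits at most $k$ points. For fixed $k$ and $d$, this problem is known to have a polynomial time approximation scheme. We give a short, self-contained proof. The algorithm guesses a constant number of the longest tours of an optimal solution. It serves the remaining points cone by cone, $k$ at a time, in order of distance from the origin. The analysis needs one elementary lemma, and it neither rounds the points nor modifies an optimal tour.

## 1 Introduction

Let $V$ be a set of $n$ nodes in a metric space, let $s$ be a further node called the source, and let $k$ be a positive integer. A *$k$-tour* leaves $s$, visits at most $k$ nodes of $V$, and returns to $s$. The *$k$-tour cover problem* asks for a set of $k$-tours of minimum total length that together visit all of $V$. In operations research it is known as capacitated vehicle routing with unit demands. A *polynomial time approximation scheme* (PTAS) finds, for each fixed $\epsilon>0$, a cover within a factor $1+\epsilon$ of the optimum in polynomial time.

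Haimovich and Rinnooy Kan [HR85] gave a PTAS for fixed $k$ in the Euclidean plane. Asano, Katoh, Tamaki and Tokuyama [AKTT96] gave another and noted that it extends to any fixed dimension; see also Khachay and Dubinin [KD16]. This is the theorem that we reprove. We do not treat the separate result of [AKTT96] that the problem is APX-complete in general metrics for fixed $k\ge3$. Later planar schemes let $k$ grow with $n$ [AKTT97, ACL10], and arbitrary $k$ can be handled in quasi-polynomial time [DM15, Sit25].

The earlier proofs known to us follow three routes.

1. In [HR85], the outermost nodes are covered optimally and the others heuristically. The analysis bounds the cost of cutting the optimal tours at a circle, and bounds the length of a traveling salesman tour inside the circle. It then shows that some circle with boundedly many nodes outside makes both errors small.
2. In [AKTT96], the nodes are rounded to a polar grid of $O(\log n)$ points. An exchange argument, written out there for $k=3$, shows that few tours visit more than one grid point. Dynamic programming then solves the rounded instance. Adamaszek, Czumaj and Lingas [ACL10] found a shorter exchange argument that works for all $k$.
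3. One can split the instance into rings with a bounded ratio of radii [ACL10]; Sitters [Sit25] gives a short proof that this loses little. One then rounds each ring to a grid of constant size and enumerates the number of tours of each type, as do Grandoni, Mathieu and Zhou [GMZ23].

Each route needs a lemma that restructures an optimal solution, by cutting its tours or by exchanging nodes between them. The purpose of this note is to show that no such lemma is needed. We divide the optimal solution into its longest tours and the others, and we guess the longest ones whole. Every remaining node is then close to the source, compared with the total length of the guessed tours, and such nodes can be served by sorting. The proof uses no traveling salesman bound, separating circle, rounded instance or dynamic program.

The ingredients are old. The lower bound (2) below is from [HR85]. Grouping nodes by sectors and circular arcs goes back to the region partitioning heuristics of the same paper (see also [AF90]), and our Lemma 2.1 is a direct version of the estimates made there. Angles of order $\epsilon/k$ are used in [AKTT96]. Charging each block of a sorted list to the preceding block is familiar from bin packing [FL81]. Enumerating the largest pieces of a solution and finishing greedily is the method of Graham [Gra69] and Sahni [Sah75]. A related case distinction, between solutions with few and with many tours, is made within each ring in [GMZ23]. Our contribution is the observation, which we have not found in the literature, that enumerating the longest tours replaces all of the structural analysis.

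## 2 A PTAS for fixed capacity and dimension

From now on the nodes are points of $\mathbb R^d$, not necessarily distinct, and $s$ is the origin. Nodes at the origin can be covered at no cost, so we assume there are none. We write $w(T)$ for the Euclidean length of a tour $T$, and $w(Z)$ for the total length of a set $Z$ of tours. We allow the tours of a cover to share nodes, since repeated visits can be skipped without increasing the length.

**Theorem 2.1** *For all fixed positive integers $k$ and $d$, the Euclidean $k$-tour cover problem in $\mathbb R^d$ has a PTAS.*

Fix a rational $\epsilon$ with $0<\epsilon\le1$. In this section, constants may depend on $k$, $d$ and $\epsilon$.

### 2.1 The algorithm

Let $r_v$ be the distance of node $v$ from the origin, and put $\delta=2\epsilon/k$. Tile $\mathbb R^d$ by the grid of half-open cubes of side $\delta/d$. Each cube has diameter at most $\delta$, and a constant number $M$ of them meet the unit sphere. Two nodes $u$ and $v$ belong to the same *cone* if their directions $u/r_u$ and $v/r_v$ lie in the same cube. Thus there are at most $M$ cones.

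For $U\subseteq V$, the *greedy cover* $G(U)$ is built as follows. In each cone, list the nodes of $U$ from the farthest to the nearest. Cut the list into consecutive *blocks* of $k$ nodes, the last block possibly being shorter. Serve each block by one tour that visits its nodes in the listed order.

Put $N=\lceil M/\epsilon\rceil$. The algorithm has two steps.

1. For every set $A$ of at most $N$ $k$-tours, form the cover $A\cup G(U)$, where $U$ is the set of nodes not visited by $A$.
2. Output the shortest of these covers.

There are at most $(n+1)^{kN}$ sets $A$, and each is processed in $O(n\log n)$ steps. So the running time is polynomial.

### 2.2 Bounding the greedy cover

For $U\subseteq V$, define
$$\operatorname{rad}(U)=\frac2k\sum_{v\in U}r_v,\qquad \rho(U)=\max_{v\in U}r_v,$$
with $\rho(\emptyset)=0$.

**Lemma 2.1** *For every $U\subseteq V$,*
$$w(G(U))\le(1+\epsilon)\operatorname{rad}(U)+2M\rho(U).$$

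**Proof:** Suppose that $v$ follows $u$ in a block. We can get from $u$ to $v$ by moving toward the origin as far as the point $(r_v/r_u)u$, and then straight to $v$. Since the directions of $u$ and $v$ differ by at most $\delta$,
$$|u-v|\le(r_u-r_v)+\delta r_v.$$
Along the tour of a block $B$, the differences $r_u-r_v$ telescope. Together with the two edges at the source, they add up to $2\rho(B)$. The tour therefore has length at most
$$2\rho(B)+\delta\sum_{v\in B}r_v=2\rho(B)+\epsilon\operatorname{rad}(B).$$

Now sum over all blocks. The terms $\epsilon\operatorname{rad}(B)$ add up to $\epsilon\operatorname{rad}(U)$. At most $M$ blocks come first in their cones, and their terms $2\rho(B)$ add up to at most $2M\rho(U)$. Any other block $B$ directly follows a block $B'$ of exactly $k$ nodes, all at distance at least $\rho(B)$ from the origin, so $2\rho(B)\le\operatorname{rad}(B')$. Distinct blocks have distinct predecessors, so these remaining terms add up to at most $\operatorname{rad}(U)$. ∎

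### 2.3 Guessing the longest tours

By the triangle inequality,
$$2r_v\le w(T)\quad\text{if the tour $T$ visits $v$.}\tag{1}$$
Summing (1) over the nodes of $U$, and noting that each $k$-tour is counted at most $k$ times, we get
$$\operatorname{rad}(U)\le w(Y)\quad\text{if the set $Y$ of $k$-tours visits all of $U$.}\tag{2}$$

**Proof of Theorem 2.1:** Let $Z$ be an optimal cover. Let $A$ consist of its $N$ longest tours, or of all its tours if there are fewer than $N$. Let $U$ be the set of nodes not visited by $A$. We claim that
$$\operatorname{rad}(U)\le w(Z\setminus A)\qquad\text{and}\qquad 2\rho(U)\le \frac{w(A)}{N}.\tag{3}$$
The first inequality is (2), because $Z\setminus A$ visits all of $U$. The second follows from (1), because any node of $U$ lies on a tour that is no longer than each of the $N$ tours of $A$.

The algorithm tries this set $A$. By Lemma 2.1, (3) and $M/N\le\epsilon$, the resulting cover has length at most
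$$w(A)+(1+\epsilon)\,w(Z\setminus A)+\frac MN\,w(A)\ \le\ (1+\epsilon)\,w(Z).\qquad ∎$$

**Remark 1** Exact real arithmetic is not needed when the coordinates are rational. The cone of a node and the order within a cone are determined by comparing signs and squares of rational numbers. In Step 2, it suffices to use rational upper estimates of the edge lengths that are correct to within a factor $1+\epsilon$. The approximation ratio becomes $(1+\epsilon)^2$, which we offset by starting from $\epsilon/3$.

## 3 A faster variant

Theorem 2.1 is now proved. The degree of the polynomial in its running time depends on $k$ and $\epsilon$, as in [AKTT96]. The scheme of [HR85] avoids such a dependence. We can avoid it too, by guessing only among the outermost nodes. In this section we count operations on real numbers, including square roots, and the constants hidden by $O(\cdot)$ depend on $d$ alone.

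**Theorem 3.1** *Let $d\ge2$ be fixed. For every $k\ge1$ and $0<\epsilon\le1$, a $(1+\epsilon)$-approximate $k$-tour cover of $n$ points in $\mathbb R^d$ can be found in $O(n\log n)+2^{O(k^d/\epsilon^{d+1})}\,n$ operations.*

**Proof:** It suffices to achieve the ratio $1+4\epsilon$. Let $L=\lceil kN/\epsilon\rceil$, and let $F$ consist of the $L$ nodes farthest from the origin, with $F=V$ if $n\le L$. For each $S\subseteq F$, combine an optimal cover of $S$ with $G(V\setminus S)$. Output the shortest cover obtained.

Take $Z$, $A$ and $U$ as in Section 2.3, and consider $S=F\setminus U$. Shortcutting the tours of $A$ gives a cover of $S$ of length at most $w(A)$. We have $V\setminus S=U\cup D$, where $D$ is the set of nodes outside $F$ that $A$ visits. If $v\in D$, then $F$ has $L$ nodes at least as far from the origin as $v$, so (2) gives
$$2r_v\le \frac kL\operatorname{rad}(F)\le\frac{\epsilon\,w(Z)}{N}.$$
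Since $|D|\le kN$, it follows that $\operatorname{rad}(D)\le\epsilon\,w(Z)$. With (3), it also follows that $2\rho(U\cup D)\le w(Z)/N$. By Lemma 2.1 and (3), the cover obtained from $S$ has length at most
$$w(A)+(1+\epsilon)\bigl(w(Z\setminus A)+\epsilon\,w(Z)\bigr)+\epsilon\,w(Z)\ \le\ (1+4\epsilon)\,w(Z).$$

It remains to count operations. The $M$ cubes that meet the unit sphere lie in a shell of volume $O(\delta)$. Hence $M=O(\delta^{1-d})$ and $L=O(k^d/\epsilon^{d+1})$. We sort the nodes once by cone and distance, after which each greedy cover takes $O(n)$ operations.

Optimal covers of all $S\subseteq F$ are computed in order of increasing $|S|$. For nonempty $S$, try each nonempty $k$-tour within $S$ and add the stored optimal cover of the rest. The number of tours to try is at most $(L+1)^k\le2^{2k\sqrt L}\le2^{k^2+L}$. The total is thus $O(n\log n)+2^{O(k^2+L)}n$, which is the stated bound because $d\ge2$. ∎

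**Remark 2** For fixed $\epsilon$ and $d$, this bound is polynomial when $k=O((\log n)^{1/d})$. A PTAS for that range is already known [KD16], and in the plane [ACL10] reaches much larger $k$.

## 4 Open problems

As far as we know, it is still open whether the planar problem has a PTAS when $k$ is part of the input. The best running time we know of is $n^{O(\log\log n)}$ for fixed $\epsilon$ [Sit25].

A better greedy cover alone would not settle the question. In the plane, Lemma 2.1 has $M=O(k)$ for fixed $\epsilon$, and this order is necessary for any cover. To see this, let $k=10q$ and $U=\{(i/q,j/q):1\le i,j\le q\}$. Each node is entered by an edge of length at least $1/q$, so every cover has length at least $q$. On the other hand, $(1+\epsilon)\operatorname{rad}(U)<0.6q$ and $\rho(U)=\sqrt2$. It would be interesting to know whether a stronger lower bound than (2) leads to a similarly short proof for larger capacities.
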